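# Exact Approximation Thresholds for a Regularized Reformulation of the Extended Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov proved that, under a copositivity assumption, the stationary points of several smooth reformulations solve the extended linear complementarity problem (XLCP). We determine what this assumption yields when the size of the computed point also matters. For data scaled so that $\|[M\ N]\|\le1$ and a fixed $\tau\in(0,1]$, we consider minimizing $\operatorname{dist}(Mx-Ny,\mathcal P)^2+2\langle x,y\rangle+\tau\|x+y\|^2$ over the nonnegative orthant. Unless P = NP, the threshold for polynomial-time approximation is $(1+2\tau)^2/(4\tau(1+\tau))$ for general data, and exactly the square root of this number under copositivity. We find the threshold for every modulus of copositivity $\sigma$, positive or negative. A projected gradient method attains any larger factor in a number of steps independent of the dimension. Any smaller factor is NP-hard, and requires exponentially many queries when $\mathcal P$ is accessed through projections. For $\sigma>0$, we also show that the threshold for approximating the least norm of a solution is $\sqrt{(1+2\sigma)/(4\sigma)}$.

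**Keywords:** complementarity problems, copositivity, Tikhonov regularization, hardness of approximation

## 1. Introduction

Given real $m\times n$ matrices $M,N$ and a nonempty polyhedron $\mathcal P\subset\Re^m$, the extended linear complementarity problem (XLCP) of Mangasarian and Pang [10] asks for $z=(x,y)$ with

$$Mx-Ny\in\mathcal P,\qquad z\in\mathcal C:=\{(x,y)\mid x\ge0,\ y\ge0,\ \langle x,y\rangle=0\}.\tag{1}$$

It is called feasible if $Mx-Ny\in\mathcal P$ for some $z\ge0$.

The central assumption in its theory is that $MN^\top$ is copositive on $(0^+\mathcal P)^*$, the dual of the recession cone of $\mathcal P$. Every Karush-Kuhn-Tucker (KKT) point of the associated bilinear program is then a solution [10]; Gowda [8] extended this to a row sufficiency condition. Solodov [14] studied reformulations with objective $p+\psi$, where $p$ is a smooth exterior penalty for $\mathcal P$ and $\psi$ penalizes the lack of complementarity. For a quadratic penalty and several choices of $\psi$, he showed that copositivity, or strict copositivity, makes every stationary point a solution of a feasible XLCP. Andreani and Martínez [1] obtained related results. Ye [17] gave an approximation scheme for stationary points of the bilinear program, and projected gradient methods for least squares problems with complementarity constraints are studied in [16].

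The stationary point theorems of [14] do not compare the solution found with the smallest one. Nor do they say how much is lost when copositivity fails by a small amount. For the classical monotone linear complementarity problem, the first issue is settled by Tikhonov regularization, which selects the least-norm solution [6]. We ask how far such guarantees extend to XLCP.

Multiplying $M$, $N$ and $\mathcal P$ by one positive number does not change (1). We therefore assume throughout that

$$\|[M\ N]\|\le1,\qquad \langle MN^\top v,v\rangle\ge\sigma\|v\|^2\quad\text{for all }v\in(0^+\mathcal P)^*,\tag{2}$$

where $\sigma\in[-\frac12,\frac12]$. The value $\sigma=0$ is copositivity, and strict copositivity means that (2) holds with some $\sigma>0$. For $\sigma=-\frac12$ the second condition follows from the first, so the data are arbitrary.

Let $r(z):=\operatorname{dist}(Mx-Ny,\mathcal P)$ and $\tau\in(0,1]$. We study the problem

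$$\begin{array}{ll}\text{minimize}& f(z):=r(z)^2+2\langle x,y\rangle+\tau\|x+y\|^2\\ \text{subject to}& x\ge0,\ y\ge0,\end{array}\tag{3}$$

and write $f^*$ for its optimal value. The objective is $2(p+\psi)$ plus a Tikhonov term, with $p=r^2/2$ and with the bilinear function $\psi=\psi_3$ of [14]. Lemma 1 shows that $f^*$ is also the minimum of $r(z)^2+\tau\|z\|^2$ over $\mathcal C$.

Define

$$c:=\frac{\sqrt{\sigma^2+\tau^2+\tau}-\sigma-\tau}{2},\qquad \rho(\sigma,\tau):=\frac{1+c/\tau}{1+c/(\tau+\frac12)}.\tag{4}$$

Our main result is that, for fixed $\sigma$ and $\tau$, the number $\rho(\sigma,\tau)$ is the exact approximation threshold of (3) under (2). Every larger factor is attained with a constant number of projections onto $\mathcal P$. Every smaller factor is NP-hard, and needs exponentially many projections in the black-box model. Two special values are

$$\rho(-\tfrac12,\tau)=\frac{(1+2\tau)^2}{4\tau(1+\tau)},\qquad \rho(0,\tau)=\frac{1+2\tau}{2\sqrt{\tau(1+\tau)}}.$$

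Thus copositivity improves the threshold to exactly its square root.

We know of no earlier approximation threshold for XLCP. A result of similar spirit is that of Diakonikolas [7], who relates the attainable fixed point residual of a mildly expansive single-valued map to its expansion, up to constant factors. Our lower bounds rest on the difficulty of maximizing a norm over a polytope [11, 3, 4].

Section 2 proves the upper bound and Section 3 the matching lower bounds. Section 4 treats solutions of small norm and the Fischer-Burmeister reformulation. Section 5 lists what remains open.

Vector norms are Euclidean, matrix norms are spectral, and $(\cdot)_+$ is the componentwise positive part. In statements about running time, the data and the parameters supplied to an algorithm are rational, and $\mathcal P=\{u\mid Gu\ge g\}$ is given explicitly.

Let $v(z)$ be the vector from $Mx-Ny$ to its projection onto $\mathcal P$, and put $w(z):=(M^\top v(z),-N^\top v(z))$. Standard properties of projections give

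$$v(z)\in(0^+\mathcal P)^*,\qquad \|w(z)\|\le\|v(z)\|=r(z),\qquad \nabla(r^2)=-2w.\tag{5}$$

The function $r^2$ is convex, and both $r$ and $w$ are 1-Lipschitz. In particular,

$$r(z+\Delta)^2\le r(z)^2-2\langle w(z),\Delta\rangle+\|\Delta\|^2.\tag{6}$$

Finally, (4) implies

$$0\le c\le\tfrac12,\qquad 4(c+\tau)(c+\sigma)=\tau(1+2\sigma),\tag{7}$$

with $c>0$ when $\sigma<\frac12$.

## 2. The Regularized Reformulation

We first show that the bilinear term in (3) is an exact penalty.

**LEMMA 1** *From any $z\ge0$, one evaluation of $\nabla f$ yields a point $z'\in\mathcal C$ with $f(z')\le f(z)$. Hence $f^*=\min_{z\in\mathcal C}\{r(z)^2+\tau\|z\|^2\}$.*

**Proof:** For each $i$, assign the whole amount $x_i+y_i$ to whichever of $x_i,y_i$ has the smaller partial derivative of $f$, and set the other to zero. The resulting point $z'\in\mathcal C$ satisfies $\langle\nabla f(z),z'-z\rangle\le0$, and $z'-z=(h,-h)$ for some $h$.

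Along this step, the second-order remainder of $r^2$ is at most $2\|h\|^2$ by (6). That of $2\langle x,y\rangle$ is $-2\|h\|^2$, and the Tikhonov term is constant. So $f(z')\le f(z)$. The last assertion follows because $\|x+y\|=\|z\|$ on $\mathcal C$. ■

We embed $f$ in the family

$$f_\alpha(z):=r(z)^2+\tau\|x-y\|^2+4\alpha\langle x,y\rangle,\qquad \tau\le\alpha\le\tau+\tfrac12.$$

Its first member $f_\tau=r^2+\tau\|x+y\|^2$ is convex, and its last member is $f$. For $z\ge0$,

$$f_\alpha(z)\ge f_\tau(z)\ge r(z)^2+\tau\|z\|^2.\tag{8}$$

Call $z\ge0$ a *$\zeta$-KKT point* of $f_\alpha$ if there are vectors $t,\xi$ with

$$\tfrac12\nabla f_\alpha(z)=t+\xi,\qquad t\ge0,\qquad\langle t,z\rangle=0,\qquad\|\xi\|\le\zeta\sqrt{f_\alpha(z)}.\tag{9}$$

The next lemma is the key estimate. Pairing the two halves of the KKT system is the device used in [10, 14]. We add to that pairing a multiple of the squared norm, chosen so that the resulting bound is sharp.

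**LEMMA 2** *Suppose that (2) holds and $0\le\zeta\le1$. Every $\zeta$-KKT point of $f_\alpha$ satisfies*

$$4\langle x,y\rangle\le\frac{c+3\zeta}{\alpha(\alpha+c)}\,f_\alpha(z).$$

**Proof:** Let $k:=\tau/(4c+2\tau)\in(0,\frac12]$. The definition of $k$ and (7) give

$$\tau\Big(\frac1{4k}-k\Big)=c(1+2k)=k-\sigma.\tag{10}$$

For scalars or vectors, put $q(a,b):=\langle a,b\rangle+k\|a\|^2+k\|b\|^2$. For scalars, minimizing over $b$ shows that

$$q(a,b)\ge-\Big(\frac1{4k}-k\Big)a^2=-(1+2k)\frac c\tau\,a^2.\tag{11}$$

Write $(a,b):=w(z)+\xi$, $t=(t',t'')$, $s:=x+y$ and $u:=x-y$. Then (9) reads

$$a=\alpha s-(\alpha-\tau)u-t',\qquad b=\alpha s+(\alpha-\tau)u-t''.$$

We claim that for every $i$,

$$q(a_i,b_i)\ge(1+2k)\big(4\alpha^2x_iy_i-c\tau u_i^2\big).\tag{12}$$

If $x_i=y_i=0$, then $a_i,b_i\le0$, so the left side is nonnegative. If $x_i>0=y_i$, then $t'_i=0$ and $a_i=\tau u_i$, and (11) applies. The case $y_i>0=x_i$ is symmetric. If both are positive, then $t_i'=t_i''=0$ and

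$$\begin{aligned}q(a_i,b_i)&=(1+2k)\alpha^2s_i^2-(1-2k)(\alpha-\tau)^2u_i^2\\&=(1+2k)\alpha^2(s_i^2-u_i^2)+q(\tau,2\alpha-\tau)\,u_i^2.\end{aligned}$$

Since $s_i^2-u_i^2=4x_iy_i$, (11) again gives (12).

On the other hand, (2), (5) and (10) imply

$$q(w(z))\le(k-\sigma)\|v(z)\|^2\le(1+2k)\,c\,r(z)^2.$$

The matrix of the form $q$ has norm $k+\frac12\le1$. Therefore

$$q(a,b)\le q(w(z))+2\|w(z)\|\|\xi\|+\|\xi\|^2\le(1+2k)\,c\,r(z)^2+3\zeta f_\alpha(z).$$

Summing (12) over $i$ and dividing by $1+2k\ge1$, we get

$$4\alpha^2\langle x,y\rangle\le c\big(r(z)^2+\tau\|u\|^2\big)+3\zeta f_\alpha(z)=(c+3\zeta)f_\alpha(z)-4c\alpha\langle x,y\rangle.$$

This rearranges to the assertion. ■

Since $4\langle x,y\rangle=\partial f_\alpha/\partial\alpha$, Lemma 2 limits the growth of the objective when $\alpha$ is raised slowly through approximate KKT points. Raising a bilinear penalty is a familiar technique for complementarity constraints [9], as is continuation from a convex relaxation in discrete optimization [18]. We use these ideas in the following form, which does not require knowledge of $\sigma$.

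**ALGORITHM 1** Given $\tau,\varepsilon\in(0,1]$, set $J:=\lceil15/(\varepsilon\tau)\rceil$, $\zeta:=1/(2J)$ and $\alpha_j:=\tau+j\zeta$. If $r(0)=0$, return $0$. Otherwise start at $z=0$.

1. For $j=0,\dots,J-1$, repeat the step $z\mapsto z^+:=(z-\frac18\nabla f_{\alpha_j}(z))_+$ until a step satisfies $f_{\alpha_j}(z)\le(1+\zeta^2/16)f_{\alpha_j}(z^+)$. Call the end point of that step $z^j$, and begin the next stage there.
2. Return the point that Lemma 1 produces from $z^{J-1}$.

**THEOREM 1** *Suppose that (2) holds. Algorithm 1 uses $O(\varepsilon^{-2}\tau^{-2}\log(2/\tau))$ projections onto $\mathcal P$ and returns $z\in\mathcal C$ with*

$$f(z)=r(z)^2+\tau\|z\|^2\le(1+\varepsilon)\,\rho(\sigma,\tau)\,f^*.$$

*For fixed $\tau$ and $\varepsilon$, it runs in polynomial time.*

**Proof:** We may assume that $r(0)>0$. Note that $\zeta\le\varepsilon\tau/30$.

We first check that $z^j$ is a $\zeta$-KKT point of $f_{\alpha_j}$. The quadratic part of $f_\alpha$ has Hessian eigenvalues $4\alpha$ and $-4(\alpha-\tau)$, so $\nabla f_\alpha$ is 8-Lipschitz. The usual estimate for a projected gradient step gives

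$$f_\alpha(z)-f_\alpha(z^+)\ge4\|z^+-z\|^2.$$

The vector $t:=\frac12\nabla f_\alpha(z)+4(z^+-z)$ is nonnegative and orthogonal to $z^+$. The vector $\xi:=\frac12\nabla f_\alpha(z^+)-t$ has norm at most $8\|z^+-z\|$. At the last step of a stage, therefore,

$$\|\xi\|^2\le16\big(f_\alpha(z)-f_\alpha(z^+)\big)\le\zeta^2f_\alpha(z^+).$$

Next, let $\bar z$ minimize $f_\tau$ over the orthant, with value $\bar f\le f^*$. By (8), both $\bar z$ and $z^0$ have norm at most $\sqrt{f_\tau(z^0)/\tau}$. Convexity and (9) yield

$$\bar f\ge f_\tau(z^0)+2\langle\xi,\bar z-z^0\rangle\ge(1-4\zeta/\sqrt\tau)f_\tau(z^0).$$

Hence $f_\tau(z^0)\le\exp(8\zeta/\tau)\bar f$.

Put $\phi(\alpha):=(c+3\zeta)/(\alpha(\alpha+c))$. By Lemma 2,

$$f_{\alpha_{j+1}}(z^j)\le\exp\big(\zeta\phi(\alpha_j)\big)f_{\alpha_j}(z^j).$$

The function $\phi$ is decreasing, it is at most $c/(\alpha(\alpha+c))+3\zeta/\alpha^2$, and

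$$\int_\tau^{\tau+1/2}\frac{c\,d\alpha}{\alpha(\alpha+c)}=\ln\rho(\sigma,\tau).$$

Consequently

$$\sum_{j<J}\zeta\phi(\alpha_j)\le\zeta\phi(\tau)+\int_\tau^{\tau+1/2}\phi(\alpha)\,d\alpha\le\ln\rho(\sigma,\tau)+7\zeta/\tau.\tag{13}$$

Neither the gradient steps nor the final rounding increase the objective. The returned value is thus at most $\exp(15\zeta/\tau)\rho(\sigma,\tau)\bar f\le(1+\varepsilon)\rho(\sigma,\tau)f^*$.

It remains to count the steps. The initial value is $r(0)^2\le(r(\bar z)+\|\bar z\|)^2\le(1+1/\tau)\bar f$, and no value falls below $\bar f$. By (13), the changes of $\alpha$ multiply the value by at most $2\rho(\sigma,\tau)\le2+1/\tau$ in total. All but $J$ steps divide it by more than $1+\zeta^2/16$. This gives the stated count. For fixed $\tau$ and $\varepsilon$ the count is a constant, and each projection is a convex quadratic program. ■

*Remark.* The proofs use only the inequality $\|v\|\le r$ in place of the equality in (5). They therefore also cover the particular penalty of [14], namely $r=\|(g-GMx+GNy)_+\|$ with $\|G\|\le1$, for which $v=G^\top(g-GMx+GNy)_+$.

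## 3. Lower Bounds

Let $e\in\Re^d$ have all entries equal to $d^{-1/2}$, and let $Q\subset\Re^d$ be a polytope containing the origin. Call $Q$ *large* if it contains a vector with all entries $\pm d^{-1/2}$. For $\delta\in(0,1)$, call it *$\delta$-small* if $\langle e,|u|\rangle\le\delta$ for all $u\in Q$, where $|u|$ is taken componentwise.

We build an XLCP that separates these two cases. Take $\mu,\eta>0$ and $\kappa,\nu\ge0$ such that

$$\sigma\le\mu^2\le\tfrac12,\qquad\kappa\nu-\eta^2\ge\sigma,\qquad2\eta^2+\kappa^2+\nu^2\le1.\tag{14}$$

Let $m=n=d+1$, write $x=(\hat x,x_n)$ and $y=(\hat y,y_n)$, and put $\beta:=\eta^2+\kappa^2$. Define

$$Mx-Ny:=\big(\mu(\hat x-\hat y),\ \eta\langle e,\hat x+\hat y\rangle+\kappa x_n-\nu y_n\big),\qquad\mathcal P:=(\mu\eta Q)\times\{\beta\}.\tag{15}$$

**LEMMA 3** *The XLCP (15) is feasible and satisfies (2). Moreover, the following hold for every $\tau\in(0,1]$.*

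*(i) If $Q$ is large, there is a solution of norm $\sqrt\beta$, and*

$$f^*\le\frac{\beta^2}{1+\kappa^2/\tau+\eta^2/\tau}.$$

*(ii) If $Q$ is $\delta$-small, then*

$$f^*\ge\frac{(1-\delta)^2\beta^2}{1+\kappa^2/\tau+\eta^2/(\tau+\mu^2)}.$$

**Proof:** The point $\hat x=\hat y=\eta e/2$, $x_n=\kappa$, $y_n=0$ is feasible. The rows of $[M\ N]$ are orthogonal and, by (14), have norm at most one. For $v=(\hat v,v_n)$,

$$M^\top v=(\mu\hat v+\eta v_ne,\ \kappa v_n),\qquad N^\top v=(\mu\hat v-\eta v_ne,\ \nu v_n).$$

Their inner product is $\mu^2\|\hat v\|^2+(\kappa\nu-\eta^2)v_n^2\ge\sigma\|v\|^2$. This proves (2).

Suppose that $\bar u\in Q$ has entries $\pm d^{-1/2}$. Then $\hat x=\eta\bar u_+$, $\hat y=\eta(-\bar u)_+$, $x_n=\kappa$, $y_n=0$ defines a solution $z^*$ with $\|z^*\|^2=\beta$. Since $0\in Q$, for $\theta\in[0,1]$ we have $f(\theta z^*)=(1-\theta)^2\beta^2+\tau\theta^2\beta$. The minimum over $\theta$ is $\beta^2/(1+\beta/\tau)$, which proves (i).

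For (ii), Lemma 1 lets us restrict attention to $z\in\mathcal C$. Put $u:=\hat x-\hat y$, so that $\hat x+\hat y=|u|$. Let

$$D:=\operatorname{dist}(u,\eta Q),\qquad E:=\beta-\eta\langle e,|u|\rangle-\kappa x_n+\nu y_n.$$

Then $r(z)^2=\mu^2D^2+E^2$, and $\|u\|\ge D$ because $0\in Q$. Hence

$$f(z)\ge E^2+\tau x_n^2+(\tau+\mu^2)D^2.$$

Smallness gives $\langle e,|u|\rangle\le\eta\delta+D$, and so $E+\kappa x_n+\eta D\ge(1-\delta)\beta$. The Cauchy-Schwarz inequality now yields (ii). ■

For $\sigma<\frac12$, we always choose the parameters as follows. Let $\omega:=\sqrt{1+2\sigma}$, pick $\kappa\in[0,\omega]$ with $\kappa(\omega-\kappa)>\sigma$, and set

$$\mu^2=\tfrac12,\qquad\nu=\omega-\kappa,\qquad\eta^2=\kappa\nu-\sigma.\tag{16}$$

Then (14) holds, and $\beta=\kappa\omega-\sigma$. To obtain rational parameters, use (16) with the same $\kappa$ and a slightly larger $\sigma$, and then round $\mu,\eta,\kappa,\nu$ slightly downward. This preserves (14) for the original $\sigma$ and changes the parameters arbitrarily little. Every strict gap below therefore survives, and we do not mention this adjustment again.

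To show that large and small polytopes are hard to tell apart, we use Label Cover. An instance is a bipartite graph without isolated vertices, together with a map $\pi_{ij}:\{1,\dots,L\}\to\{1,\dots,L\}$ for each edge $(i,j)$, where $i$ is on the left side. A labeling $\ell$ of the vertices satisfies this edge if $\pi_{ij}(\ell_i)=\ell_j$. The PCP theorem [2] and the parallel repetition theorem [13] give the following fact.

> For every $\delta\in(0,1)$ there is an $L$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\delta^2$ of them.

Constant-factor hardness of norm maximization is known [3]. We need the large case to contain a sign vector, so we include a proof. Labels are encoded by linear functions on the discrete cube, as in [5].

**LEMMA 4** *For every $\delta\in(0,1)$, it is NP-hard to distinguish large polytopes from $\delta$-small ones, when they are given by rational inequalities and $d$ is a perfect square.*

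**Proof:** Given a Label Cover instance, assign to each vertex $i$ a vector $\lambda_i\in\Re^L$. Require that each $\lambda_i$ be nonnegative with sum at most one, and that

$$\lambda_j(l')=\sum_{l:\,\pi_{ij}(l)=l'}\lambda_i(l)\qquad\text{for every edge }(i,j)\text{ and every label }l'.$$

For each edge $(i,j)$ and each $\chi\in\{-1,1\}^L$, form the number $\langle\chi,\lambda_i\rangle$. Let there be $d_0$ such numbers. Repeat each of them $d_0$ times and divide by $d_0$, obtaining $u\in\Re^d$ with $d=d_0^2$. Let $Q$ be the set of all vectors so obtained. It contains the origin.

For a left vertex, $\lambda_i=2^{-L}\sum_\chi\langle\chi,\lambda_i\rangle\chi$. Thus $\lambda$ is an explicit linear function of $u$, and substitution gives an inequality description of $Q$ in polynomial time.

If a labeling satisfies all edges, take each $\lambda_i$ to be the unit vector of its label. This shows that $Q$ is large.

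In the other case, take any admissible $\lambda$. Label the vertices independently, giving vertex $i$ the label $l$ with probability at least $\lambda_i(l)$. The edge $(i,j)$ is satisfied with probability at least

$$\sum_l\lambda_i(l)\lambda_j(\pi_{ij}(l))\ge\|\lambda_i\|^2=2^{-L}\sum_\chi\langle\chi,\lambda_i\rangle^2.$$

The mean square of the $d_0$ numbers is therefore at most $\delta^2$. Their mean absolute value, which equals $\langle e,|u|\rangle$, is then at most $\delta$. ■

**THEOREM 2** *Fix $\sigma\in[-\frac12,\frac12)$, $\tau\in(0,1]$ and $1\le\rho'<\rho(\sigma,\tau)$. Among feasible problems that satisfy (2) with $m=n$ and $\mathcal P$ bounded, the following hold.*

*(i) For some constant $B>0$, it is NP-hard to distinguish $f^*\le B$ from $f^*>\rho'B$.*

*(ii) There is a $\gamma>0$ with the following property. Let $n\ge2$, and consider any randomized algorithm that knows $M$ and $N$ and accesses $\mathcal P$ through at most $T$ projections. On some problem of order $n$, it returns a point $z\ge0$ with $f(z)\le\rho'f^*$ with probability at most $(T+1)\exp(-\gamma(n-1))$.*

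**Proof:** Take $\kappa:=\tau\omega/(2(c+\tau))\in[0,\omega]$. By (7),

$$\kappa\omega=2(c+\sigma),\qquad\kappa^2(1+c/\tau)=c+\sigma.$$

Hence the choice (16) is admissible, with

$$\eta^2=\kappa\omega-\kappa^2-\sigma=c\,(1+\kappa^2/\tau)>0.$$

The bound in Lemma 3(ii), divided by the bound $B$ in Lemma 3(i), is therefore

$$(1-\delta)^2\,\frac{1+c/\tau}{1+c/(\tau+\frac12)}=(1-\delta)^2\rho(\sigma,\tau).$$

Fix $\delta$ so small that this exceeds $\rho'$. Assertion (i) follows from Lemma 4.

For (ii), we hide a point outside an approximate ball, as in the oracle bounds of [4]. Let $Q_0\subset\Re^{d}$, with $d=n-1$, be a polytope lying between the balls of radii $\delta/2$ and $\delta$ about the origin. It is $\delta$-small. Let $\bar u$ be uniformly distributed on $\{\pm d^{-1/2}\}^d$, and let $Q_1$ be the convex hull of $Q_0$ and $\bar u$. It is large.

A projection onto $\mathcal P$ amounts to a projection onto $Q$. Fix a query $u$, and let $u_0$ be its projection onto $Q_0$. Since $Q_0$ contains the smaller ball, $\langle u-u_0,u_0\rangle\ge\frac\delta2\|u-u_0\|$. So $u_0$ is also the projection onto $Q_1$, unless

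$$\langle u-u_0,\bar u\rangle>\tfrac\delta2\|u-u_0\|.$$

By Hoeffding's inequality, this event has probability at most $\exp(-\delta^2d/8)$.

Fix the random choices of the algorithm and run it on $Q_0$. Count the evaluation of $f$ at its output as one more query. These $T+1$ queries do not depend on $\bar u$. Except with probability $(T+1)\exp(-\delta^2d/8)$, they all have the same answers for $Q_1$. In that event the output and its objective value are unchanged. For a nonnegative output this value exceeds $\rho'B$, whereas the optimal value for $Q_1$ is at most $B$. Averaging gives a choice of $\bar u$ for which (ii) holds with $\gamma=\delta^2/8$. ■

Part (ii) needs no complexity assumption, although its polytopes have exponentially many facets. It covers every method that sees $\mathcal P$ only through values and gradients of $r^2$, whatever complementarity function is used.

*Remark.* Part (i) also limits statements about stationary points. Suppose that, for every problem satisfying (2), some reformulation has a stationary point of polynomial length, and that stationarity can be checked in polynomial time. Suppose also that every stationary point yields, in polynomial time, a point $z\ge0$ with $f(z)\le\rho'f^*$, where $\rho'<\rho(\sigma,\tau)$. A stationary point with $f(z)>\rho'B$ would then certify the second alternative in (i). This would imply NP = coNP.

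## 4. Solutions of Small Norm

We now state consequences in which the regularization parameter does not appear. For a solvable XLCP, let $R$ be the least norm of a solution, so that $f^*\le\tau R^2$. We need an error bound, whose proof follows the pattern of Nadler's fixed point argument [12].

**LEMMA 5** *If (2) holds with $\sigma>0$, then every $z\in\mathcal C$ lies within distance $3r(z)/\sigma$ of a solution.*

**Proof:** Write $w(z)=(a,b)$. Put $u':=x-y+\frac\sigma2(a-b)$ and $z':=(u'_+,(-u')_+)\in\mathcal C$. For each $i$ there is a $\theta_i\in[0,1]$ with

$$(x_i'-x_i,\ y_i'-y_i)=\tfrac\sigma2(a_i-b_i)\,(\theta_i,\ \theta_i-1).$$

Thus $\|z'-z\|\le\sigma r(z)/\sqrt2$, and by (2) and (5),

$$\langle w(z),z'-z\rangle=\frac\sigma2\sum_i\big(\theta_ia_i^2+(1-\theta_i)b_i^2-a_ib_i\big)\ge\frac{\sigma^2}2r(z)^2.$$

Now (6) gives $r(z')^2\le(1-\sigma^2/2)r(z)^2$, so $r(z')\le(1-\sigma^2/4)r(z)$. Repeating the step produces a sequence in $\mathcal C$ of total length at most $2\sqrt2\,r(z)/\sigma$. Its limit is a solution. ■

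**THEOREM 3** *Consider solvable problems that satisfy (2) with a fixed $\sigma$.*

*(i) Let $0<\sigma<\frac12$. Then $R$ can be approximated in polynomial time within any fixed factor larger than $\sqrt{(1+2\sigma)/(4\sigma)}$. Any smaller factor is NP-hard.*

*(ii) Let $\sigma=0$, and fix a rational $\epsilon\in(0,\frac15]$. A point $z\in\mathcal C$ with $r(z)\le\epsilon R$ and $\|z\|\le R/\epsilon$ can be found in polynomial time. With $R/(5\epsilon)$ in place of $R/\epsilon$, the task is NP-hard.*

*(iii) Let $-\frac12\le\sigma<0$. A point $z\in\mathcal C$ with $r(z)\le\theta R$ can be found in polynomial time for any fixed $\theta>\sqrt{|\sigma|/(1+2|\sigma|)}$. For $\theta$ below this value, the task is NP-hard.*

**Proof:** Algorithm 1 returns $z\in\mathcal C$ with

$$r(z)^2+\tau\|z\|^2\le(1+\varepsilon)\,\rho(\sigma,\tau)\,\tau R^2.\tag{17}$$

For hardness we use (15), (16) and Lemma 4. When $Q$ is large, $R\le\sqrt\beta$.

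Consider (i). As $\tau\to0$ we have $c\to0$, and (7) gives $\rho(\sigma,\tau)\to(1+2\sigma)/(4\sigma)$. By Lemma 5 and (17),

$$R\le\|z\|+3r(z)/\sigma\le(1+3\sqrt\tau/\sigma)\sqrt{(1+\varepsilon)\rho(\sigma,\tau)}\;R.$$

Small $\tau$ and $\varepsilon$ give the upper bound. For the lower bound take $\kappa=2\sigma/\omega$, so that $\beta=\sigma$ and $\eta^2=\sigma(1-2\sigma)/(1+2\sigma)>0$. If $Q$ is $\delta$-small, combine Lemma 3(ii) with $f^*\le\tau R^2$ and let $\tau\to0$. This gives $R\ge(1-\delta)\beta/\kappa$. The two cases differ by the factor $(1-\delta)\sqrt\beta/\kappa=(1-\delta)\sqrt{(1+2\sigma)/(4\sigma)}$, and $\delta$ is arbitrary.

Consider (ii). With $\tau=\epsilon^4$ and $\varepsilon=\frac12$, the right side of (17) is at most $\epsilon^2R^2$, which gives the upper bound. For the lower bound take $\kappa=5\epsilon^2\le\frac15$ and $\tau=\kappa^2$, so that $\beta=\kappa$. If $Q$ is large, a point of the required kind has $f(z)\le2\epsilon^2\beta=\frac25\kappa^2$. If $Q$ is $\delta$-small, then

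$$f^*\ge\frac{(1-\delta)^2\kappa^2}{2+2\kappa}\ge\frac5{12}(1-\delta)^2\kappa^2.$$

This exceeds $\frac25\kappa^2$ for small $\delta$, so evaluating $f$ at the output separates the two cases.

Consider (iii). As $\tau\to0$ we have $c\to|\sigma|$, and so $\tau\rho(\sigma,\tau)\to|\sigma|/(1+2|\sigma|)$. The upper bound follows from (17). For the lower bound take $\kappa=0$, so that $\eta^2=\beta=|\sigma|$. If $Q$ is $\delta$-small, letting $\tau\to0$ in Lemma 3(ii) shows that every $z\in\mathcal C$ satisfies

$$r(z)^2\ge(1-\delta)^2\frac{|\sigma|}{1+2|\sigma|}\,\beta.$$

If $Q$ is large, a point of the required kind has $r(z)^2\le\theta^2\beta$. For small $\delta$, evaluating $r$ at the output separates the two cases. ■

In the hard problems for part (i), $MN^\top$ is positive definite. Replacing $\mathcal P$ by any one of its points gives a strictly monotone horizontal problem with a unique solution. The difficulty thus comes from the polyhedron, the feature that distinguishes XLCP.

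*Remark.* Up to a constant, the same thresholds govern the regularized Fischer-Burmeister reformulation, with or without nonnegativity constraints. Its objective is

$$F(z):=r(z)^2+\sum_i\Big(\sqrt{x_i^2+y_i^2}-x_i-y_i\Big)^2+\tau\|z\|^2,$$

which agrees with $f$ on $\mathcal C$. The inequality $|\sqrt{a^2+b^2}-a-b|\ge(2-\sqrt2)|\min(a,b)|$ of [15] shows that the sum is at least $\frac13\|\min(x,y)\|^2$. The point $z':=((x-y)_+,(y-x)_+)\in\mathcal C$ satisfies $\|z'-z\|=\sqrt2\|\min(x,y)\|$ and $\|z'\|^2\le2\|z\|^2$. By the Cauchy-Schwarz inequality, $f(z')\le7F(z)$.

Hence $\min F\le f^*\le7\min F$. Unless P = NP, the threshold for $F$ lies between $\rho(\sigma,\tau)/7$ and $7\rho(\sigma,\tau)$. Under copositivity it has order $\tau^{-1/2}$.

## 5. Concluding Remarks

Under the scaling in (2), we have found the exact approximation threshold of the regularized bilinear reformulation for every modulus of copositivity. The bilinear function has weaker stationary point properties in [14] than its square or the Fischer-Burmeister function. Nevertheless, following its KKT points while its weight increases gives the best approximation factor available in polynomial time, unless P = NP.

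Three constants remain undetermined. For the penalty $\|(g-GMx+GNy)_+\|^2$, we proved the upper bound $\rho(\sigma,\tau)$ but not its optimality. For the Fischer-Burmeister function, the threshold is located only within a factor of 7 on either side. In Theorem 3(ii), the two radii differ by a factor of 5.
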